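# The Secret Key Capacity Region of Conditionally Independent Gaussian Sources over a Public Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $L$ users wants a key shared with a base station and hidden from the other users. The terminals observe correlated sources, and the users transmit over a generalized multiple access channel. We assume that the users' sources are independent given that of the base station. The channel is called public if any $L-1$ users can simulate the base station's output. For vector Gaussian sources and every public channel, finite or Gaussian, we determine the secret key capacity region: separate source and channel coding is optimal, also with output feedback. The converse rests on a new Gaussian extremal inequality. The analogous statement for finite sources, given as a capacity theorem by Salimi and Skoglund, is false. In their class of channels, joint coding can beat separation by a factor arbitrarily close to $L$, and never by more. Finally, we determine the sum key capacity of the symmetric Gaussian model at all noise levels, including those at which the channel is not public.

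## I. Introduction

Key agreement from correlated sources goes back to Ahlswede and Csiszár [2] and Maurer [3]. For one transmitter and a one-way public link of limited rate, the capacity was found in [4] for finite sources and in [5], [6] for Gaussian sources. The link was replaced by a noisy channel in [7], [8], where separation was proved optimal under degradedness conditions. Two transmitters that eavesdrop on each other were studied with unlimited public links in [9], and with a channel but no sources in [10]. Salimi and Skoglund [1] combined these two models. They gave an inner bound based on separation, stated that it is tight for a class of public channels and conditionally independent sources, and evaluated it in a Gaussian example. They left open whether joint coding can do better.

There is reason to expect separation under conditional independence, because it holds there for lossless transmission [11]; see [12] for the lossy problem. In key agreement, however, the base station decodes only the keys. The remaining parts of the transmitted signals may overlap in the channel. A converse must limit what the users gain from this overlap, and single-user results do not do so.

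We prove that on a public channel the gain is zero for conditionally independent Gaussian sources (Theorem 1). For finite sources it can approach a factor $L$ (Theorem 2), which refutes [1, Theorem 2]. For the Gaussian example of [1], we obtain the whole capacity region when the users' receivers are no noisier than the base station's, and the sum capacity for all symmetric parameters (Theorem 3).

Section II gives the model and Section III the main results. Section IV treats the finite special case of [1], Section V the Gaussian channel, and Section VI concludes. The proofs are in the Appendices. Bold letters denote blocks of length $N$. For $A\subseteq\{1,\dots,L\}$ we write $S_A=(S_\ell)_{\ell\in A}$ and $t(A)=\sum_{\ell\in A}t_\ell$. The subscript $-\ell$ denotes all users other than $\ell$, and a symbol without a subscript collects all $L$ users. Logarithms are natural unless bits are mentioned, and $\mathsf C(x)=\frac12\log(1+x)$.

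## II. Preliminaries

There are $L\ge2$ users and a base station, which has index $0$. Terminal $j$ observes $\mathbf S_j$, where $(S_0,\dots,S_L)$ is an i.i.d. source. The channel $P(y_0,\dots,y_L|x_1,\dots,x_L)$ is memoryless and independent of the source. It either has finite alphabets or is the Gaussian channel

$$Y_j=X_1+\dots+X_L+Z_j,\qquad j=0,\dots,L, \tag{1}$$

with independent noises of variances $\sigma_j^2>0$ and constraints $\|\mathbf X_\ell\|^2\le NP_\ell$, where $P_\ell>0$.

User $\ell$ computes a key $K_\ell$ and an input $\mathbf X_\ell$ from $\mathbf S_\ell$ and private randomness $\Theta_\ell$. The key alphabets have size $e^{O(N)}$. The base station estimates all keys from $(\mathbf S_0,\mathbf Y_0)$. The users other than $\ell$ together know
$$\Lambda_\ell=(\mathbf S_{-\ell},\Theta_{-\ell},\mathbf Y_{-\ell}).$$

**Definition 1.** A rate vector $R\ge0$ is achievable if there are codes with vanishing error probability such that, for every $\ell$,

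$$H(K_\ell)\ge NR_\ell-o(N),\qquad I(K_\ell;\Lambda_\ell)=o(N). \tag{2}$$

The secret key capacity region $\mathcal R$ is the closure of the set of achievable vectors.

For $L=2$ this is the model of [1], whose user 3 is our base station. Indeed, $\Theta_2$ is independent of $(K_1,\mathbf Y_2)$ given $(\mathbf S_2,\mathbf X_2)$, so the secrecy conditions agree.

**Definition 2.** The channel is *public* if, for each $\ell$, some random mapping of $(X_{-\ell},Y_{-\ell})$ has the same conditional law given $X$ as $Y_0$.

We also consider a *feedback variant*. There $Y_1,\dots,Y_L$ are all replaced by $Y_0$, the inputs may depend on past outputs, and the keys may depend on $\mathbf Y_0$.

Let $\mathcal C$ be the ordinary capacity region for independent messages to the base station, with feedback in the feedback variant. Without feedback, it consists of the vectors $t\ge0$ satisfying

$$t(A)\le I(X_A;Y_0|X_{A^c},Q)\quad\text{for all }A \tag{3}$$

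for some admissible inputs that are independent given $Q$ [21]. For channel (1) this reads $t(A)\le\mathsf C(P(A)/\sigma_0^2)$.

## III. Main Results

In this section and in Section V we assume the following.

**(G)** The sources $S_0,\dots,S_L$ are zero-mean jointly Gaussian vectors with a nonsingular joint covariance, and $S_1,\dots,S_L$ are independent given $S_0$.

Let $1+\kappa_{\ell,k}$, $k=1,\dots,\dim S_\ell$, be the eigenvalues of
$$\operatorname{Cov}(S_\ell|S_0)^{-1}\operatorname{Cov}(S_\ell|S_{-\ell}).$$
Conditional independence gives $\kappa_{\ell,k}\ge0$. Define

$$f_\ell(t)=\max_{c_k\ge0,\ \sum_k c_k\le t}\ \sum_k\frac12\log\Big(1+\kappa_{\ell,k}\big(1-e^{-2c_k}\big)\Big). \tag{4}$$

This is the single-user tradeoff between public rate and key rate [5], in the water-filling form that [6] gives for product sources. It is continuous, concave and nondecreasing. Unless it is identically zero, it is strictly increasing.

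**Theorem 1.** *Assume (G). For every public channel, and for every channel in the feedback variant,*

$$\mathcal R=\{R\ge0:\ R_\ell\le f_\ell(t_\ell)\text{ for all }\ell,\text{ for some }t\in\mathcal C\}. \tag{5}$$

The proof is in Appendix I. Achievability is by separation, as in [1], and holds with strong secrecy.

The difficulty lies in the converse. A single-user argument charges user $\ell$ the rate $I(X_\ell;Y_0|X_{-\ell})$, and these charges can add up to $L$ times the sum capacity. The next result supplies smaller charges that fit in $\mathcal C$ and still bound every key.

**Proposition 1.** *Assume (G). Let $W$ be any random variable such that $W-\mathbf S-\mathbf S_0$ is a Markov chain and $I(W;\mathbf S)<\infty$. There are numbers $t_1,\dots,t_L\ge0$ such that*

$$N\,t(A)\le I(W;\mathbf S_A|\mathbf S_{A^c},\mathbf S_0)\quad\text{for all }A, \tag{6}$$

*and, for every $\ell$ and every function $V$ of $W$,*

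$$I(W;\mathbf S_0|V)-I(W;\mathbf S_{-\ell}|V)\le Nf_\ell(t_\ell). \tag{7}$$

Here $W$ may depend jointly on all the users' sources. No product structure is assumed.

The proof is in Appendix II. We regard $I(W;\mathbf S|O)$ as a function of the conditional variances that a Gaussian observation $O$ leaves in the coordinates of $\mathbf S$. The charge $t_\ell$ is the contribution of user $\ell$'s coordinates as all variances grow proportionally from zero to their values given $\mathbf S_0$. The left side of (7) is an increment along a second path, from the knowledge of the base station to that of the eavesdroppers. Some variances increase along this path and others decrease. Nevertheless, each of its points dominates a point of the first path, and this gives a sharp comparison.

The tools are the I-MMSE identity [13] and the single-crossing property of the MMSE [14]. Integration along paths is an established way to prove Gaussian extremal inequalities [15], [16]. Dividing a joint cost by integrating along the diagonal is the Aumann–Shapley rule [17].

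In the feedback variant with two users and Gaussian noise, $\mathcal C$ is Ozarow's region [18], so (5) is explicit there as well.

## IV. Special Case

We now consider the special case of [1], stated for $L$ users.

**(F)** All alphabets are finite, there is no feedback, and $S_1,\dots,S_L$ are independent given $S_0$. The channel is public, and each $X_\ell$ is determined by $(X_{-\ell},Y_0)$.

The single-user tradeoff is now the continuous concave function [4]

$$g_\ell(t)=\max\{I(U;S_0|S_{-\ell}):\ U-S_\ell-(S_0,S_{-\ell}),\ I(U;S_\ell|S_0)\le t\}.$$

Let $\mathcal R_{\rm sep}$ be the region (5) with $g_\ell$ in place of $f_\ell$. For $L=2$ it is the region of [1, Theorem 2], with time sharing allowed.

**Theorem 2.** *Under (F),*
$$\mathcal R_{\rm sep}\subseteq\mathcal R\subseteq L\,\mathcal R_{\rm sep}.$$
*The factor $L$ cannot be reduced. For all integers $m\ge2$ and $b\ge1$, there is an instance of (F) with $Y_0=\dots=Y_L=X_1\oplus\dots\oplus X_L$ in which, in bits,*

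$$\max_{\mathcal R}\sum_\ell R_\ell\ge Lb\Big(1-\frac1m\Big)^{L-1},\qquad \max_{\mathcal R_{\rm sep}}\sum_\ell R_\ell\le\frac{mb}{m-1}+L(L-1)\log_2m. \tag{8}$$

The proof is in Appendix III. The ratio of the two bounds tends to $L$ when first $b$ and then $m$ tend to infinity.

For $L=2$, $m=8$ and $b=14$, a sum rate of $24.5$ bits is achievable, whereas [1, Theorem 2] allows at most $22$ bits. All hypotheses of that theorem hold. The error is in step (a) of the sum rate constraint in [1, Appendix III]. That step uses the conditional independence of the users after the channel output has been added to the conditioning, where it no longer holds.

In the construction, the base station needs only one coordinate of each user's signal. The user does not know which one, but the other users do, and they leave it free. The coordinates that nobody needs overlap. This is a form of interference alignment [19]. By Theorem 1, no such arrangement helps under (G).

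## V. A Gaussian Example

Consider channel (1) without feedback. A sufficient statistic for $\sum_jX_j$ given $Y_{-\ell}$ is that sum plus Gaussian noise of variance

$$\nu_\ell=\Big(\sum_{j\ne0,\ell}\sigma_j^{-2}\Big)^{-1}.$$

Put $P=\sum_\ell P_\ell$ and $C_0=\mathsf C(P/\sigma_0^2)$. Let $R_{\rm sum}$ be the largest sum rate in $\mathcal R$.

**Theorem 3.** *Assume (G) and channel (1) without feedback.*

*(i) If $\nu_\ell\le\sigma_0^2$ for every $\ell$, then (5) holds. If moreover each $S_\ell$ is scalar, with $\kappa_\ell>0$, then $\mathcal R$ consists of the vectors $R\ge0$ satisfying*

$$\prod_{\ell\in A}\Big(1-\frac{e^{2R_\ell}-1}{\kappa_\ell}\Big)\ge\frac{\sigma_0^2}{\sigma_0^2+P(A)}\quad\text{for all }A. \tag{9}$$

*(ii) Suppose $\nu_1=\dots=\nu_L=\nu$, and put $\Delta=[C_0-\mathsf C(P/\nu)]^+$. Then*

$$\Delta+\sum_\ell f_\ell\Big(\frac{P_\ell}{P}C_0\Big)\le R_{\rm sum}\le\Delta+\max_{t\in\mathcal C}\sum_\ell f_\ell(t_\ell). \tag{10}$$

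*In particular, if the powers are also equal and $f_1=\dots=f_L=f$, then*

$$R_{\rm sum}=\Delta+L\,f(C_0/L). \tag{11}$$

The proof is in Appendix IV.

The example in [1] has $L=2$ and $S_\ell=S_0+E_\ell$, where $S_0,E_1,E_2$ are independent with variances $v,\tau_1,\tau_2$. Thus

$$\kappa_1=\frac{v\tau_2}{(v+\tau_2)\tau_1},\qquad\kappa_2=\frac{v\tau_1}{(v+\tau_1)\tau_2}.$$

When $\sigma_1^2,\sigma_2^2\le\sigma_0^2$, part (i) shows that the inner bound of [1, Proposition 2] is the capacity region.

Figure 2 of [1] uses $P_1=P_2=v=1$ and $\tau_1=\tau_2=\sigma_0^2=0.5$. For these parameters we obtain the following values, in bits.

| $\sigma_1^2=\sigma_2^2$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Largest sum rate bound in [1, Proposition 2] | 0.453 | 0.453 | 0.453 | 0.453 | 0.536 |
| Sum capacity (11) | 0.453 | 0.556 | 0.640 | 0.710 | 0.770 |

The plateau observed in [1] is therefore a feature of that inner bound. The sum capacity starts to grow as soon as the users' receivers are noisier than the base station's.

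## VI. Conclusion

For conditionally independent Gaussian sources, a public multiple access channel yields exactly the key rates of a set of public links with rates in its capacity region. For finite sources this equivalence fails, and under (F) the worst-case factor is $L$. We also found the sum capacity of the symmetric Gaussian model. We have not determined the full region when the Gaussian channel is not public, and we have not treated sources that are dependent given $S_0$.

## Appendix I

### Proof of Theorem 1

*Achievability.* We use the following result, which is [5, Proposition 3] for Gaussian sources and follows from [4, Theorem 2.6] for finite ones.

Let $U-S_\ell-(S_0,S_{-\ell})$ be a Markov chain. Then user $\ell$ can compute from $\mathbf S_\ell$ a message $M_\ell$ and a key $K_\ell\in\mathcal K_\ell$ such that:

- the rate of $M_\ell$ is at most $I(U;S_\ell)-I(U;S_0)+o(1)$;
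- the rate of $K_\ell$ is at least $I(U;S_0)-I(U;S_{-\ell})-o(1)$;
- $K_\ell$ can be recovered from $(M_\ell,\mathbf S_0)$ with vanishing error probability;
- $\log|\mathcal K_\ell|-H(K_\ell|M_\ell,\mathbf S_{-\ell})\to0$.

After an invertible linear map of each $S_\ell$, we may assume

$$\operatorname{Cov}(S_\ell|S_0)=I,\qquad\operatorname{Cov}(S_\ell|S_{-\ell})=\operatorname{diag}(1+\kappa_{\ell,k}). \tag{12}$$

Take the numbers $c_k$ that attain $f_\ell(t_\ell)$. For each $k$ with $c_k>0$, let $U_k$ be the $k$th coordinate of $S_\ell$ plus independent Gaussian noise of variance $q_k=1/(e^{2c_k}-1)$. The message rate is $\sum_kc_k\le t_\ell$, and the key rate is

$$\sum_k\frac12\log\frac{1+\kappa_{\ell,k}+q_k}{1+q_k}=f_\ell(t_\ell).$$

Let $t\in(1-\eta)\mathcal C$ with $\eta>0$. Take a reliable channel code whose message sets contain the ranges of the $M_\ell$, and identify these sets with cyclic groups. User $\ell$ sends $M_\ell+d_\ell$. If the shifts $d_\ell$ are independent and uniform, the transmitted tuple is uniform. Hence some fixed shifts give a vanishing error probability.

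The variable $\Lambda_\ell$ is generated from $(M_\ell,\mathbf S_{-\ell})$ and independent randomness, with or without feedback. Therefore $I(K_\ell;\Lambda_\ell)\to0$. Let $\eta\to0$.

*Converse.* On a public channel, the users other than $\ell$ can generate from $\Lambda_\ell$ a sequence having the same joint law with $(K,\mathbf S)$ as $\mathbf Y_0$. With feedback they observe $\mathbf Y_0$ itself. In both cases they know $K_{-\ell}$. So (2) and Fano's inequality give

$$H(K_\ell|K_{-\ell},\mathbf Y_0,\mathbf S_{-\ell})\ge NR_\ell-o(N),\qquad \delta_N:=\tfrac1NH(K|\mathbf Y_0,\mathbf S_0)\to0.$$

Apply Proposition 1 to $W=(K,\mathbf Y_0)$. The Markov condition holds because the base station does not transmit, and $I(W;\mathbf S)$ is finite because the channel has finite capacity. With $V=(K_{-\ell},\mathbf Y_0)$, the left side of (7) equals $H(K_\ell|V,\mathbf S_{-\ell})-H(K_\ell|V,\mathbf S_0)$. Hence

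$$R_\ell\le f_\ell(t_\ell)+o(1). \tag{13}$$

By (6),
$$Nt(A)\le I(\mathbf S_A;\mathbf Y_0|\mathbf S_{A^c},\mathbf S_0)+N\delta_N.$$
Put $t'_\ell=[t_\ell-\delta_N]^+$. For each $A$, either $t'(A)=0$ or $t'(A)\le t(A)-\delta_N$. Thus

$$Nt'(A)\le I(\mathbf S_A;\mathbf Y_0|\mathbf S_{A^c},\mathbf S_0)\quad\text{for all }A. \tag{14}$$

We claim that $t'\in\mathcal C$.

Without feedback, the pairs $(\mathbf S_\ell,\mathbf X_\ell)$ are independent given $\mathbf S_0$. The right side of (14) is therefore at most

$$I(\mathbf X_A;\mathbf Y_0|\mathbf X_{A^c},\mathbf S_0)\le\sum_{i=1}^NI(X_{A,i};Y_{0,i}|X_{A^c,i},\mathbf S_0).$$

This gives (3), where $Q$ consists of $\mathbf S_0$ and a uniform time index.

With feedback, regard one run of the $N$-step protocol as one use of a multiple access channel with inputs $\mathbf S_1,\dots,\mathbf S_L$ and output $\mathbf Y_0$. The private randomness is part of this channel. Its inputs are independent given $\mathbf S_0$. By (14) and the multiple access coding theorem, with $\mathbf S_0$ as the time-sharing variable, the rates $Nt'$ are achievable on it. Any code for this channel is a feedback code for the original one, and it obeys the power constraints in every run. So again $t'\in\mathcal C$.

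Since $\mathcal C$ is compact and each $f_\ell$ is continuous, a limit along a subsequence in (13) proves (5). ∎

## Appendix II

### Proof of Proposition 1

Assume the normalization (12). Stack the users' sources in a $d\times N$ array $\mathbf S$, with rows $\mathbf S^{(k)}$ and column covariance $\Gamma$. Let $J_\ell$ be the set of rows of user $\ell$, and write $\kappa_k$ for the parameter of row $k$. Inequalities between vectors are coordinatewise.

*Step 1: Levels of side information.* Say that $O$ has *level* $x\in[0,\infty)^d$ if:

- $(\mathbf S,O)$ is jointly Gaussian and $W-\mathbf S-O$ is a Markov chain;
- given $O$, the entries of $\mathbf S$ are independent, and those in row $k$ have variance $x_k$.

Such an $O$ exists exactly when $x$ belongs to
$$\Omega=\{x\ge0:\operatorname{diag}(x)\preceq\Gamma\}.$$
This set is convex, and $0\le x\le y\in\Omega$ implies $x\in\Omega$.

The statistic $\mathbb E[\mathbf S|O]$ is sufficient for $(W,\mathbf S)$, and its joint law with $(W,\mathbf S)$ is determined by $x$. The following quantities therefore depend on $O$ only through $x$:

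$$\Phi(x)=I(W;\mathbf S|O),\qquad\Phi_V(x)=I(W;\mathbf S|O,V),$$
$$e_k(x)=\tfrac1N\,\mathbb E\big\|\mathbf S^{(k)}-\mathbb E[\mathbf S^{(k)}|W,O]\big\|^2.$$

They are finite. Also $\Phi_V(x)=I(W;\mathbf S|V)-I(W;O|V)$.

Let $x\le y$, and let $O$ have level $y$. We obtain an observation $O'$ of level $x$ by appending to $O$, for each $k$ with $x_k<y_k$, the vector

$$\sqrt{\gamma_k}\,\mathbf S^{(k)}+\mathbf E_k,\qquad\gamma_k=\frac1{x_k}-\frac1{y_k}. \tag{15}$$

Here the $\mathbf E_k$ are independent standard Gaussian vectors. If $x_k=0$, we append $\mathbf S^{(k)}$ itself.

By the chain rule, $\Phi_V(y)-\Phi_V(x)=I(W;O'|O,V)$. Since $V$ is a function of $W$, this is at most $I(W;O'|O)$. Thus

$$0\le\Phi_V(y)-\Phi_V(x)\le\Phi(y)-\Phi(x). \tag{16}$$

*Step 2: Equivalent noise.* If $x_k>0$, then $0<e_k(x)\le x_k$; positivity follows from $I(W;\mathbf S)<\infty$. Define $z_k(x)\in(0,\infty]$ by

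$$\frac1{e_k(x)}=\frac1{x_k}+\frac1{z_k(x)}.$$

We claim that

$$z_k(x)\le z_k(y)\quad\text{whenever }x\le y\in\Omega\text{ and }x_k>0. \tag{17}$$

It suffices to consider two cases. If $x_k=y_k$, the claim follows from $e_k(x)\le e_k(y)$.

Suppose instead that $x$ and $y$ differ only in coordinate $k$. Put $e=e_k(y)$, $\gamma=\gamma_k$ and $\hat{\mathbf S}=\mathbb E[\mathbf S^{(k)}|W,O]$. The estimator

$$\hat{\mathbf S}+\frac{\sqrt\gamma\,e}{1+\gamma e}\Big(\sqrt\gamma\,\mathbf S^{(k)}+\mathbf E_k-\sqrt\gamma\,\hat{\mathbf S}\Big)$$

is a function of $(W,O')$ and has mean square error $e/(1+\gamma e)$ per entry. Hence $1/e_k(x)\ge1/e_k(y)+\gamma$, which proves (17).

In this second case, let $\mathbf T$ denote the observation (15). Then
$$\Phi(y)-\Phi(x)=I(\mathbf S^{(k)};\mathbf T|O)-I(\mathbf S^{(k)};\mathbf T|O,W).$$
The I-MMSE identity [13] states that, for a square-integrable vector $\mathbf B$ and independent standard Gaussian noise $\mathbf E$, the derivative of $I(\mathbf B;\sqrt\gamma\,\mathbf B+\mathbf E)$ in $\gamma$ is half the minimum mean square error of $\mathbf B$. Apply it conditionally to both terms and substitute $u=(1/y_k+\gamma)^{-1}$. This gives

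$$\Phi(y)-\Phi(x)=\frac N2\int_{x_k}^{y_k}\frac{u-e_k}{u^2}\,du=\frac N2\int_{x_k}^{y_k}\frac{du}{u+z_k}. \tag{18}$$

In (18), $e_k$ and $z_k$ are evaluated at the point of the segment whose $k$th coordinate is $u$.

*Step 3: The charges.* By (12) and conditional independence, $\mathbf S_0$ has level $\mathbf 1=(1,\dots,1)$. For $0<s\le1$ define

$$\zeta_k(s)=z_k(s\mathbf 1),\qquad c_k=\frac12\int_0^1\frac{ds}{s+\zeta_k(s)},\qquad t_\ell=\sum_{k\in J_\ell}c_k.$$

Set $\zeta_k(0)=0$. By (17), each $\zeta_k$ is nondecreasing.

Fix $A$ and let $J=\bigcup_{\ell\in A}J_\ell$. The observation $(\mathbf S_0,\mathbf S_{A^c})$ has level $\mathbf 1_J$, the indicator vector of $J$. So the right side of (6) equals $\Phi(\mathbf 1_J)$.

Move from $\frac1n\mathbf 1_J$ to $\mathbf 1_J$ in stages $i=2,\dots,n$. In stage $i$, raise the coordinates in $J$ from $(i-1)/n$ to $i/n$, one at a time. Every point visited in this stage is at most $\frac in\mathbf 1$. By (17), (18) and $\Phi\ge0$,

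$$\Phi(\mathbf 1_J)\ge\frac N2\sum_{k\in J}\sum_{i=2}^n\frac{1/n}{i/n+\zeta_k(i/n)}\ge\frac N2\sum_{k\in J}\int_{2/n}^1\frac{ds}{s+\zeta_k(s)}.$$

Letting $n\to\infty$ proves (6). In particular, every $c_k$ is finite.

*Step 4: From the base station to the eavesdroppers.* Fix $\ell$. For $0\le s\le1$ define

$$x_k(s)=\begin{cases}1+(1-s)\kappa_k,&k\in J_\ell,\\ s,&k\notin J_\ell.\end{cases}$$

Then $x(1)$ is the level of $\mathbf S_0$, and $x(0)$ is the level of $\mathbf S_{-\ell}$. Hence $x(s)\in\Omega$ by convexity, and the left side of (7) equals
$$D=\Phi_V(x(0))-\Phi_V(x(1)).$$

For $i=n-1,\dots,0$, move from $x((i+1)/n)$ to $x(i/n)$ in two phases.

1. Lower the coordinates outside $J_\ell$ to $i/n$. By (16), $\Phi_V$ does not increase.
2. Raise the coordinates in $J_\ell$, one at a time. Every point visited lies between $\frac in\mathbf 1$ and $x(i/n)$. It therefore belongs to $\Omega$, and $z_k\ge\zeta_k(i/n)$ there for $k\in J_\ell$.

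Applying (16) and (18) to the second phase and summing over $i$ gives

$$D\le\frac N2\sum_{k\in J_\ell}\int_0^1\frac{\kappa_k\,ds}{1+(1-s)\kappa_k+\zeta_k(\lfloor ns\rfloor/n)}.$$

The $k$th integrand is bounded by $\kappa_k$, and a monotone function has only countably many discontinuities. Dominated convergence yields

$$D\le\frac N2\sum_{k\in J_\ell}\int_0^1\frac{\kappa_k\,ds}{1+(1-s)\kappa_k+\zeta_k(s)}. \tag{19}$$

*Step 5: A constant equivalent noise is extremal.* Fix $k$ and drop it from the notation. Put $\beta(s)=1+(1-s)\kappa$. We show that

$$\frac12\int_0^1\frac{\kappa\,ds}{\beta(s)+\zeta(s)}\le\frac12\log\big(1+\kappa(1-e^{-2c})\big). \tag{20}$$

If $c=0$, then $\zeta=\infty$ almost everywhere and both sides vanish. Otherwise let $q=1/(e^{2c}-1)$ and

$$h(s)=\frac1{s+\zeta(s)}-\frac1{s+q}.$$

By the choice of $q$, $\int_0^1h=0$. Since $\zeta$ is nondecreasing, there is an $s_0\in[0,1]$ such that $h\ge0$ on $(0,s_0)$ and $h\le0$ on $(s_0,1)$. Moreover,

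$$\frac1{\beta+\zeta}-\frac1{\beta+q}=h\,w,\qquad w(s)=\frac{s+\zeta(s)}{\beta(s)+\zeta(s)}\cdot\frac{s+q}{\beta(s)+q},$$

where the first factor of $w$ is read as $1$ when $\zeta(s)=\infty$.

Since $\beta$ is nonincreasing and $\beta(s)\ge s$, the ratio $(s+z)/(\beta(s)+z)$ is nondecreasing in both $s$ and $z$. Thus $w$ is nondecreasing and takes values in $[0,1]$. Consequently

$$\int_0^1h\,w=\int_0^1h\cdot\big(w-w(s_0)\big)\le0.$$

The left side of (20) is therefore at most

$$\frac12\int_0^1\frac{\kappa\,ds}{\beta(s)+q}=\frac12\log\Big(1+\frac\kappa{1+q}\Big),$$

which equals the right side of (20). Inserting (20) into (19) and using (4) proves (7). ∎

## Appendix III

### Proof of Theorem 2

*The inclusions.* The achievability argument of Appendix I gives $\mathcal R_{\rm sep}\subseteq\mathcal R$.

For the other inclusion, fix $\ell$, and put $U=(K_\ell,\mathbf X_\ell)$ and $C_\ell=\max\{t_\ell:t\in\mathcal C\}$. Under (F), the other users can determine $\mathbf X_\ell$. Hence
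$$H(K_\ell|\mathbf X_\ell,\mathbf S_{-\ell})\ge NR_\ell-o(N).$$
Also $K_\ell-(\mathbf X_\ell,\mathbf S_0)-\mathbf Y_0$ is a Markov chain, so $H(K_\ell|\mathbf X_\ell,\mathbf S_0)=o(N)$. Finally,
$$H(\mathbf X_\ell|\mathbf S_0)=I(\mathbf X_\ell;\mathbf Y_0|\mathbf X_{-\ell},\mathbf S_0)\le NC_\ell.$$
It follows that

$$NR_\ell\le I(U;\mathbf S_0|\mathbf S_{-\ell})+o(N),\qquad I(U;\mathbf S_\ell|\mathbf S_0)\le NC_\ell+o(N).$$

We now use the single-user reduction from [1, Appendix III], which is valid. Let $U_i$ consist of $U$, the symbols of $\mathbf S_\ell$ before time $i$, and the symbols of $\mathbf S_0$ after time $i$. Then $U_i-S_{\ell,i}-(S_{0,i},S_{-\ell,i})$ is a Markov chain. The chain rule and the Markov chain $S_\ell-S_0-S_{-\ell}$ give

$$I(U;\mathbf S_0|\mathbf S_{-\ell})\le\sum_iI(U_i;S_{0,i}|S_{-\ell,i}),\qquad I(U;\mathbf S_\ell|\mathbf S_0)=\sum_iI(U_i;S_{\ell,i}|S_{0,i}).$$

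By concavity and continuity, $R_\ell\le g_\ell(C_\ell)\le L\,g_\ell(C_\ell/L)$. Time sharing shows that $(C_\ell/L)_\ell\in\mathcal C$. Therefore $R\in L\,\mathcal R_{\rm sep}$.

*The instance.* We work in bits. Let $\mathbb F$ be the field with $2^b$ elements. Take mutually independent variables $B_\ell$, uniform on $\mathbb F^m$, and $T_\ell$, uniform on $\{1,\dots,m\}$. Define

$$S_\ell=(B_\ell,T_{-\ell}),\qquad S_0=(T_1,\dots,T_L,\,B_{1,T_1},\dots,B_{L,T_L}).$$

The inputs lie in $\mathbb F^m$, and every terminal receives their sum. All conditions in (F) hold.

*A joint scheme.* User $\ell$ picks a uniform key and encodes it with an erasure code over $\mathbb F$. At each time, if the current code symbol is $D_\ell$, the user sends the vector with coordinates

$$X_{\ell,k}=\begin{cases}0,&\text{if }k=T_j\text{ for some }j\ne\ell,\\ D_\ell+B_{\ell,k},&\text{otherwise.}\end{cases}$$

All other users send $0$ in coordinate $T_\ell$. If $T_\ell$ differs from every other $T_j$, that coordinate of the output is $D_\ell+B_{\ell,T_\ell}$, and the base station recovers $D_\ell$. Otherwise it declares an erasure. The erasures are independent over time, so each user achieves the rate $b(1-1/m)^{L-1}$.

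The mask $\mathbf B_\ell$ is uniform and independent of the keys, all the indices, and the other users' sources and randomness. Hence $I(K_\ell;\Lambda_\ell)=0$. This proves the first bound in (8).

*The bound on separation.* Let $U-S_\ell-(S_0,S_{-\ell})$ be a Markov chain. Put
$$a=I(U;B_\ell|T_{-\ell}),\qquad a'=I(U;B_{\ell,T_\ell}|T).$$
The index $T_\ell$ is independent of $(U,S_\ell)$, and the coordinates of $B_\ell$ are independent. Thus

$$a'=\frac1m\sum_{k=1}^mI(U;B_{\ell,k}|T_{-\ell})\le\frac am.$$

We have $I(U;S_0)=I(U;T_{-\ell})+a'$ and $I(U;S_\ell)=I(U;T_{-\ell})+a$. It follows that

$$I(U;S_\ell|S_0)=a-a'\ge(m-1)a'.$$

Since $U-S_0-S_{-\ell}$ is a Markov chain,
$$I(U;S_0|S_{-\ell})\le I(U;S_0)\le(L-1)\log_2m+a'.$$
Therefore $g_\ell(t)\le(L-1)\log_2m+t/(m-1)$. Every $t\in\mathcal C$ satisfies $\sum_\ell t_\ell\le mb$, which proves the second bound in (8). ∎

## Appendix IV

### Proof of Theorem 3

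If $\nu_\ell\le\sigma_0^2$ for all $\ell$, the other users can simulate $Y_0$ by adding noise to their sufficient statistic. The channel is then public, and Theorem 1 applies. Solving $R_\ell=f_\ell(t_\ell)$ for $e^{-2t_\ell}$ gives (9).

This also proves (10) when $\nu\le\sigma_0^2$, because the time-division rates $P_\ell C_0/P$ belong to $\mathcal C$. Equation (11) follows from (10) by concavity. It remains to prove (10) for $\nu>\sigma_0^2$.

*Upper bound.* Let $\tilde{\mathbf Y}$ be $\mathbf Y_0$ plus independent Gaussian noise of variance $\nu-\sigma_0^2$. Any $L-1$ users can form a sequence with the same law given the inputs. Hence

$$H(K_\ell|K_{-\ell},\tilde{\mathbf Y},\mathbf S_{-\ell})\ge NR_\ell-o(N).$$

Proposition 1, with $W=(K,\tilde{\mathbf Y})$ and $V=(K_{-\ell},\tilde{\mathbf Y})$, gives

$$NR_\ell\le H(K_\ell|K_{-\ell},\tilde{\mathbf Y},\mathbf S_0)+Nf_\ell(t_\ell)+o(N). \tag{21}$$

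Replacing $\tilde{\mathbf Y}$ by $\mathbf Y_0$ can only increase the right side of (6). As in Appendix I, $t$ is therefore within $o(1)$ of $\mathcal C$. By the chain rule and Fano's inequality,

$$\sum_\ell H(K_\ell|K_{-\ell},\tilde{\mathbf Y},\mathbf S_0)\le H(K|\tilde{\mathbf Y},\mathbf S_0)\le I(\mathbf X;\mathbf Y_0|\tilde{\mathbf Y},\mathbf S_0)+o(N). \tag{22}$$

We bound the last term as for the degraded multiple access wiretap channel [20]. The inputs are independent given $\mathbf S_0$, so
$$\mathbb E\big\|\mathbf Y_0-\mathbb E[\mathbf Y_0|\mathbf S_0]\big\|^2\le N(P+\sigma_0^2).$$
A linear combination of $\tilde{\mathbf Y}$ and $\mathbb E[\mathbf Y_0|\mathbf S_0]$ thus estimates $\mathbf Y_0$ with mean square error at most $(P+\sigma_0^2)(\nu-\sigma_0^2)/(P+\nu)$ per entry. Given $(\tilde{\mathbf Y},\mathbf X,\mathbf S_0)$, the entries of $\mathbf Y_0$ are independent Gaussians of variance $\sigma_0^2(\nu-\sigma_0^2)/\nu$. The maximum entropy bound yields

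$$I(\mathbf X;\mathbf Y_0|\tilde{\mathbf Y},\mathbf S_0)\le\frac N2\log\frac{(P+\sigma_0^2)\,\nu}{(P+\nu)\,\sigma_0^2}=N\Delta.$$

Summing (21) over $\ell$ and using (22) proves the upper bound.

*Lower bound.* User $\ell$ transmits alone, at power $P$, for a fraction $\alpha_\ell=P_\ell/P$ of the time. Fix $0<r<\alpha_\ell C_0$. Take the source code of Appendix I with a message $M$ of rate $r$ and a key $K'$ of rate $f_\ell(r)$. If $f_\ell\equiv0$, instead let $M$ be uniform private randomness of rate $r$ and let $K'$ be constant.

We claim that
$$H(M|\mathbf S_{-\ell})\ge Nr-o(N).$$
This is clear if $f_\ell\equiv0$. Otherwise apply Proposition 1 with $W=(K',M)$ and $V=M$. It gives

$$f_\ell(r)-o(1)\le f_\ell(t_\ell),\qquad Nt_\ell\le H(M|\mathbf S_{-\ell})+H(K'|M,\mathbf S_0).$$

The last entropy is $o(N)$ and $f_\ell$ is strictly increasing, so the claim follows.

The user sends $M$ with a reliable channel code. The base station obtains an estimate $\hat G$ of $G=(K',M)$ with $H(G|\hat G)=o(N)$.

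The outputs of the other users during user $\ell$'s turn carry at most $N\alpha_\ell\mathsf C(P/\nu)+o(N)$ of information about $G$, given $(\mathbf S_{-\ell},\Theta_{-\ell})$. Their remaining outputs are generated from $(\mathbf S_{-\ell},\Theta_{-\ell})$ and independent noise. Therefore

$$H(G|\Lambda_\ell)\ge N\big(r+f_\ell(r)-\alpha_\ell\mathsf C(P/\nu)\big)-o(N).$$

Repeat this over many independent blocks. Slepian–Wolf coding followed by hashing [2], [3] turns the repetitions of $G$ into a secret key of any rate below $H(G|\Lambda_\ell)-H(G|\hat G)$ per block. The procedure requires only $G$ and $\hat G$ to be finite, and it uses a public message of rate arbitrarily close to $H(G|\hat G)$ per block.

Sending these messages takes a vanishing fraction of extra channel uses. The extra messages of the other users are functions of their own data, so they cause no further leakage. Letting $r\to\alpha_\ell C_0$ shows that the rates

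$$R_\ell=\alpha_\ell\Delta+f_\ell(\alpha_\ell C_0)$$

are simultaneously achievable. Their sum is the lower bound in (10). ∎

## References

[1] S. Salimi and M. Skoglund, "Secret key agreement using correlated sources over the generalized multiple access channel," arXiv:1204.2922, 2012.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[4] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[5] S. Watanabe and Y. Oohama, "Secret key agreement from vector Gaussian sources by rate limited public communication," *IEEE Trans. Inf. Forensics Security*, vol. 6, no. 3, 2011; arXiv:1009.5760.

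[6] J. Liu, P. Cuff and S. Verdú, "Key capacity for product sources with application to stationary Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 62, no. 2, 2016.

[7] A. Khisti, S. Diggavi and G. Wornell, "Secret-key generation using correlated sources and channels," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[8] V. M. Prabhakaran, K. Eswaran and K. Ramchandran, "Secrecy via sources and channels," *IEEE Trans. Inf. Theory*, vol. 58, no. 11, 2012.

[9] S. Salimi, M. Salmasizadeh and M. R. Aref, "Rate regions of secret key sharing in a new source model," *IET Communications*, vol. 5, no. 4, 2011.

[10] Y. Liang and H. V. Poor, "Multiple-access channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[11] D. Gündüz, E. Erkip, A. Goldsmith and H. V. Poor, "Source and channel coding for correlated sources over multiuser channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

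[12] B. Güler, D. Gündüz and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[14] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[15] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, vol. 53, no. 5, 2007.

[16] Y. Xu and G. Chen, "New proofs of extremal inequalities with applications," arXiv:2109.00377, 2021.

[17] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*. Princeton University Press, 1974.

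[18] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, 1984.

[19] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[20] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 12, 2008.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
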